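\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem,cite,hyperref}
\setlist[enumerate]{leftmargin=*,nolistsep,noitemsep}

\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\Reg}{\mathscr{R}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\tth}{\widetilde{\theta}}
\newcommand{\ths}{\theta^\star}
\DeclareMathOperator{\tr}{tr}
\newcommand{\step}[1]{\medskip\noindent$\bullet$ \emph{#1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{property}[theorem]{Property}

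\title{\LARGE\bf Optimal Regret Tails from Two Moments:\\
An Optimism-Agnostic Framework for Linear Bandits over Curved Action Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
G\"u\c{c}l\"u, Bose and Birge showed that self-correcting exploration on the unit sphere incurs regret $\Ocal(\sqrt T\log T)$ with probability $1-1/T$, provided that the noise is sub-Gaussian and a burn-in condition holds. We sharpen the conclusion to the optimal rate, remove the burn-in, and replace sub-Gaussianity by a bound $M^2$ on the second moment of the rewards. In dimension $n$, Thompson sampling (TS) and upper confidence bound (UCB) rules, suitably scaled and centered at a trimmed least-squares estimate, incur regret $\Ocal(M\sqrt{nT(n+\log(1/\delta))})$ with probability $1-\delta$. A lower bound matches this rate up to a universal constant whenever it is below the trivial rate $MT$. We also characterize the whole tail: for every policy, there is one scale at which TS does as well in the worst case, up to a universal constant, at all failure probabilities $\delta\le1/4$ simultaneously. The upper bounds extend to smooth, strongly convex action sets. The trimmed estimate solves a semidefinite program and satisfies the classical self-normalized confidence bound for every adaptive design, with only two moments.
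\end{abstract}

\section{Introduction}
A high-probability regret bound limits the damage done by rare events. Such bounds are usually proved by assuming that large noise values are exponentially rare. We show that on curved action sets two moments suffice, and that the best regret tails are then the same, up to constants, as under Gaussian noise.

In round $t$, an agent selects $a_t$ from a compact set $\Acal\subset\Rset^n$, $n\ge2$, and receives a reward $Y_t$ with conditional mean $\theta^{\star\top}a_t$. Let $a^\star(\theta)$ maximize $\theta^\top a$ over $\Acal$. The regret is the random variable
\[
\Reg_{\ths}(T):=\sum_{t=1}^T\theta^{\star\top}\bigl(a^\star(\ths)-a_t\bigr).
\]
TS and UCB maintain an estimate $\hth_t$ and the design matrix $V_{t-1}=\lambda I+\sum_{s<t}a_sa_s^\top$. They displace $\hth_t$ by a perturbation shaped by $cV_{t-1}^{-1/2}$ and act greedily for the result. We call $c$ the \emph{exploration scale}.

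G\"u\c{c}l\"u, Bose and Birge \cite{gbb} analyze both families on the sphere without optimism. They show that a self-correction property makes the smallest eigenvalue of $V_t$ grow at least like $\sqrt t$. Their main theorem \cite[Theorem 2.5]{gbb} turns the resulting estimation accuracy into regret $\Ocal(\sqrt T\log T)$ with probability $1-1/T$. Their guarantees require sub-Gaussian noise, a lower bound on $\|\ths\|$, a large horizon, and a burn-in that brings the smallest eigenvalue to $(\log T)^2$. They leave open the optimal dependence on $n$ and the extension to other action sets.

The strongest related bounds that we know are as follows. For sub-Gaussian noise and smooth, strongly convex sets, Abeille, Janz and Pike-Burke \cite{ajp} obtain $\Ocal(n\sqrt T\log T)$ for TS. In the same setting, Ben Yahmed et al.\ \cite{bajc} obtain $\Ocal(n\sqrt{T\log T})$, up to iterated logarithms, for ellipsoidal UCB. Purpose-built algorithms attain $\Ocal(n\sqrt T)$ in expectation, again under sub-Gaussian noise \cite{zhc,gopalan}. With only two moments, optimistic and elimination methods attain $n\sqrt T$ times logarithmic factors \cite{shao,lisun,tsj}. Simchi-Levi, Zheng and Zhu \cite{szz} identify a tradeoff between expected regret and tail risk, and their linear bandit bounds also carry logarithmic factors.

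Suppose only that $\|\ths\|\le M$ and that the rewards have conditional second moment at most $M^2$. We prove that on the sphere, TS and the box UCB rule of \cite{gbb}, centered at a trimmed estimate, satisfy
\begin{equation}\label{eq:intro}
\Reg_{\ths}(T)\lesssim\Bigl(nc+\frac{M^2\log(e/\delta)}{c}\Bigr)\sqrt T
\quad\text{with probability at least }1-\delta,
\end{equation}
for all $n$, $T$, $\delta$ and $c\ge M$.\footnote{The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only. They never hide logarithms.} At $\delta=1/T$, the best scale gives $M(n\sqrt T+\sqrt{nT\log T})$. This improves on the high-probability rates of \cite{gbb,ajp,bajc}, although those assume sub-Gaussian noise. Moreover, no policy improves on the family of tails \eqref{eq:intro}.

There are two obstacles. First, least squares fails: a single outlier can make the algorithms of \cite{gbb} incur linear regret with probability above $1/T$. We instead down-weight as few rewards as possible subject to a matrix inequality, and prove that the resulting estimate obeys the confidence bound of \cite{aps}. Second, that bound contains a log-determinant of order $n\log T$. We show that small past regret reduces this term to order $n$. Self-correction then keeps future regret small, and an induction closes the loop.

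Our contributions are: (i) an algorithm-agnostic regret theorem with no burn-in and no factor $\log T$; (ii) a polynomial-time estimate with sub-Gaussian self-normalized error under two moments; (iii) a verification of the theorem's hypotheses for TS, box UCB and ellipsoidal UCB; and (iv) lower bounds which, with (i)--(iii), determine the achievable worst-case regret tails on the sphere up to constants.

\section{A Modular Framework for Regret Tails}\label{sec:framework}
This section isolates one property of the estimate and two properties of the exploration rule that together control the regret.

Let $\Fcal_t$ be the history through round $t$, including the agent's randomization. Write $\E_t$ and $\Prob_t$ for conditioning on it. We consider policies that form an $\Fcal_{t-1}$-measurable estimate $\hth_t$, choose a possibly random $\tth_t$, and play $a_t=a^\star(\tth_t)$. Let $\Fcal_{t-1}^+$ be $\Fcal_{t-1}$ enlarged by the randomization of round $t$. For $\lambda>0$ and $U\succ0$, put
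\[
W_t:=\sum_{s=1}^ta_sa_s^\top,\qquad V_t:=\lambda I+W_t,\qquad
\Delta_t(U):=\log\frac{\det(U+W_t)}{\det U}.
\]
The smallest eigenvalue of $V_t$ is $\lambda_{\min,t}$. We write $\|y\|_U^2:=y^\top Uy$, $r:=\|\ths\|$, and $J(\theta):=\max_{a\in\Acal}\theta^\top a$.

\begin{assumption}\label{ass:env}
The environment has the following features.
\begin{enumerate}
\item Rewards: $\E[Y_t\mid\Fcal_{t-1}^+]=\theta^{\star\top}a_t$.
\item Action set: $J\ge0$, and $G:=J^2/2$ is $\mu$-strongly convex with a $1$-Lipschitz gradient.
\end{enumerate}
\end{assumption}
The second item is the Euclidean form of the curvature condition in \cite{ajp}. The unit sphere satisfies it with $\mu=1$.

\begin{lemma}\label{lem:geom}
Under Assumption~\ref{ass:env}, all actions have norm at most one, $\sqrt\mu\|x\|\le J(x)\le\|x\|$, and $\nabla G(x)=J(x)a^\star(x)$. If $y\ne0$ and $d:=\min\{1,\|x-y\|^2/\|y\|^2\}$, then
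\[
\|a^\star(x)-a^\star(y)\|^2\le\frac{4d}{\mu},\qquad
y^\top\bigl(a^\star(y)-a^\star(x)\bigr)\le\frac{2\|y\|d}{\sqrt\mu}.
\]
\end{lemma}
\begin{proof}
The bounds on $J$ follow from $G(0)=0$ and $\nabla G(0)=0$. They place $\Acal$ in the unit ball, so $J$ is $1$-Lipschitz. Away from the origin $J$ is differentiable with gradient $a^\star$, which gives the formula for $\nabla G$. The last two claims are immediate if $d=1$. Otherwise, the identity
\[
J(y)\bigl(a^\star(x)-a^\star(y)\bigr)=\nabla G(x)-\nabla G(y)+\bigl(J(y)-J(x)\bigr)a^\star(x)
\]
gives $\|a^\star(x)-a^\star(y)\|\le2\|x-y\|/(\sqrt\mu\|y\|)$. Finally, optimality of $a^\star(x)$ for $x$ gives $y^\top(a^\star(y)-a^\star(x))\le(y-x)^\top(a^\star(y)-a^\star(x))$, and Cauchy--Schwarz applies.
\end{proof}

The following properties refine those of \cite{gbb}. They involve constants $M,c>0$, $C_1\ge1$ and $\kappa\in(0,1]$.

\begin{property}[Guaranteed inference]\label{prop:inf}
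For every deterministic $U\succ0$ and $x\ge1$, with probability at least $1-2e^{-x}$,
\[
\|\hth_{t+1}-\ths\|_{V_t}^2\le C_1\bigl(M^2(\Delta_t(U)+x)+\lambda r^2\bigr)
\quad\text{for all $t\ge0$ such that }U\preceq V_t.
\]
\end{property}

\begin{property}[Concentrated exploration]\label{prop:conc}
For all $t$, $\E_{t-1}\|\tth_t-\hth_t\|^2\le nc^2/\lambda_{\min,t-1}$.
\end{property}

\begin{property}[Self-correction]\label{prop:self}
One of the following two conditions holds.
\begin{enumerate}[label=(\alph*)]
\item For all $t$, the matrix $V_{t-1}$ has an $\Fcal_{t-1}$-measurable orthonormal eigenbasis $(v_i)$, with eigenvalues $(\lambda_i)$, such that
$\Prob_{t-1}\{\|\tth_t\|^2(v_i^\top a_t)^2\ge\kappa c^2/\lambda_i\}\ge\kappa$ for each $i$.
\item For all $t$, $\|\tth_t\|^2\|a_t\|_{V_{t-1}^{-1}}^2\ge\kappa nc^2/\lambda_{\min,t-1}^2$.
\end{enumerate}
\end{property}

The policy does not use the matrix $U$ of Property~\ref{prop:inf}. We may therefore let $U$ depend on $\ths$ in the analysis.

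\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass:env} and Properties~\ref{prop:inf}--\ref{prop:self} hold. For $\delta\in(0,1)$, let
\[
L:=\log\frac e\delta,\qquad
H:=nc^2+M^2\Bigl(n\log\bigl(e+\tfrac Mc\bigr)+L\Bigr)+\lambda r^2,\qquad
h:=\frac{H}{nc^2}.
\]
Set $\omega:=1$ in case (a) and $\omega:=\log(eh)$ in case (b). Then, for every $T\ge1$,
\[
\Prob\Bigl\{\Reg_{\ths}(T)\le C\omega\Bigl(\frac Hc\sqrt T+rL\Bigr)\Bigr\}\ge1-\delta,
\]
where $C$ depends only on $\mu$, $\kappa$, $C_1$ and $\min\{\lambda,1\}$.
\end{theorem}

\section{The Joint Dynamics of Inference and Regret}\label{sec:dynamics}
We prove Theorem~\ref{thm:main} from two deterministic lemmas. The information variable $1/\tr(V^{-1})$ of \cite{gbb} can underestimate $\lambda_{\min}(V)$ by a factor $n$. We use a shifted version. For $V\succ0$ and a level $\ell>0$, define
\[
\Lambda_\ell(V):=\max_{b<\lambda_{\min}(V)}\Bigl\{b-\frac{\ell^2}{n}\tr(V-bI)^{-1}\Bigr\},\qquad
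P_\ell(V):=\frac{\ell^2}{n}(V-b_\star I)^{-2},
\]
where $b_\star$ is the maximizer. It exists and is unique because the objective is strictly concave and tends to $-\infty$ at both ends. This is the barrier potential of spectral sparsification \cite{bss}, in the variational form associated with \cite{alo}.

\begin{lemma}\label{lem:barrier}
Write $P=P_\ell(V)$.
\begin{enumerate}[label=(\roman*)]
\item $\lambda_{\min}(V)-2\ell\le\Lambda_\ell(V)\le\lambda_{\min}(V)$.
\item $\tr(PV^{-1})\ge1/(\lambda_{\min}(V)+\ell)$.
\item If $\|a\|\le1$ and $a^\top Pa\ge g$ with $0\le g\le1/n$, then $\Lambda_\ell(V+aa^\top)\ge\Lambda_\ell(V)+g/(1+1/\ell)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The upper bound in (i) is clear, and $b=\lambda_{\min}(V)-\ell$ gives the lower bound. Let $X=V-b_\star I$. Stationarity gives $\tr P=1$, so $\tr X^{-1}\le(n\tr X^{-2})^{1/2}=n/\ell$. Hence $\tr(PV)=b_\star+(\ell^2/n)\tr X^{-1}\le\lambda_{\min}(V)+\ell$. Jensen's inequality yields (ii).

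For (iii), put $p=a^\top Pa$ and note that $a^\top X^{-1}a\le\|X^{-1}a\|=\sqrt{np}/\ell$. Keeping the shift $b_\star$ and using the Sherman--Morrison formula,
\[
\Lambda_\ell(V+aa^\top)-\Lambda_\ell(V)\ge\frac{p}{1+a^\top X^{-1}a}\ge\frac{p}{1+\sqrt{np}/\ell}.
\]
The right side increases with $p$. Evaluate it at $p=g$ and use $ng\le1$.
\end{proof}

The second lemma bounds the log-determinant when past actions are close to $u:=a^\star(\ths)$. Let $Q_t:=\sum_{s\le t}\|a_s-u\|^2$.

\begin{lemma}\label{lem:local}
Let $\ell,\bar Q>0$, $\tau\ge0$, and
\[
U:=\frac\ell2I+\frac{\tau}{4(1+\bar Q/\ell)}uu^\top.
\]
If $\tau\le t\le T$, $\lambda_{\min,t}\ge\ell$ and $Q_t\le\bar Q$, then $U\preceq V_t$ and
\[
\Delta_t(U)\le2n\log\Bigl(1+\frac{4\bar Q}{n\ell}\Bigr)+\log\Bigl(1+\frac{8T}{\ell+\tau}\Bigr).
\]
\end{lemma}
\begin{proof}
For every $y$, we have $t(y^\top u)^2\le2\|y\|_{W_t}^2+2\bar Q\|y\|^2\le2(1+\bar Q/\ell)\|y\|_{V_t}^2$. Thus each summand of $U$ is at most $V_t/2$.

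Next, $W_t\preceq2Tuu^\top+2X$, where $X=\sum_{s\le t}(a_s-u)(a_s-u)^\top$ has trace at most $\bar Q$. Add these two terms to $U$ in turn. The AM--GM inequality and $U\succeq(\ell/2)I$ give
\[
\Delta_t(U)\le\log(1+2Tu^\top U^{-1}u)+n\log\bigl(1+4\bar Q/(n\ell)\bigr).
\]
To finish, use $u^\top U^{-1}u\le4(1+\bar Q/\ell)/(\ell+\tau)$ and $1+\bar Q/\ell\le(1+\bar Q/(n\ell))^n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $r>0$ and, after decreasing $\kappa$, that $\kappa\le\lambda$. If $c\sqrt T\le\lambda r$, then $\Reg_{\ths}(T)\le2rT\le2H\sqrt T/c$. So assume $c\sqrt T>\lambda r$, and set
\[
\bar\ell:=\max\{c\sqrt T/r,\ c^2L/H\},\qquad\ell_k:=2^k\lambda.
\]
Let $K$ be the least integer with $\ell_K\ge\bar\ell$, so that $K\ge1$ and $\ell_K<2\bar\ell$. Let $A\ge540/\kappa^4$ be a large constant, on which $C_2$ and $C_3$ below will not depend. For $0\le k\le K$, put
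\[
j_k:=K-k+1,\qquad H_k:=AHj_k,\qquad
g_k:=\frac{c^2}{\ell_kr^2+H_k}\le\frac1n,\qquad
N_k:=\Bigl\lceil\frac{A\omega j_k\ell_k}{g_k}\Bigr\rceil.
\]
Then $\ell_k^2r^2/c^2\le N_k\le2A\omega j_k\ell_k/g_k$. In particular, $N_K\ge T$.

We divide time into epochs and bound the cost of the rounds in which inference is adequate for the current epoch. We then show that all rounds are of this kind.

\step{Step 1. Epochs.}
Start in epoch $0$. Call a round $t$ of epoch $k$ \emph{informative} if
\begin{equation}\label{eq:info1}
\|\tth_t-\hth_t\|^2\le\frac{4nc^2}{\kappa\lambda_{\min,t-1}}
\end{equation}
and, in case (a) only, the matrix $P_t:=P_{\ell_k}(V_{t-1})$ also satisfies
\begin{equation}\label{eq:info2}
\|\tth_t\|^2a_t^\top P_ta_t\ge\tfrac12\kappa^2c^2\tr(P_tV_{t-1}^{-1}).
\end{equation}
Epoch $k$ ends with its $N_k$-th informative round. The epoch $k(t)$ of round $t\le T$ is $\Fcal_{t-1}$-measurable and at most $K$.

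Each round is informative with conditional probability at least $\kappa/4$. Indeed, \eqref{eq:info1} fails with probability at most $\kappa/4$ by Markov's inequality. In case (a), average the indicators of the $n$ events in Property~\ref{prop:self} with weights proportional to $v_i^\top P_tv_i/\lambda_i$. The average lies in $[0,1]$ and has mean at least $\kappa$. It is therefore at least $\kappa/2$ with probability at least $\kappa/2$. Since $P_t$ is diagonal in the basis $(v_i)$, that event implies \eqref{eq:info2}.

\step{Step 2. The cost of regular rounds.}
Call a round $t$ of epoch $k$ \emph{regular} if
\[
\lambda_{\min,t-1}\ge\ell_k\qquad\text{and}\qquad\|\hth_t-\ths\|^2\le H_k/\ell_k.
\]
This event belongs to $\Fcal_{t-1}$. Let $d_t:=\min\{1,\|\tth_t-\ths\|^2/r^2\}$. In a regular round, Property~\ref{prop:conc} and the inequality $\min\{1,4x\}\le5x/(1+x)$ give
\[
\E_{t-1}d_t\le D_k:=\min\Bigl\{1,\frac{4H_k}{\ell_kr^2}\Bigr\}\le\frac{5H_kg_k}{c^2}.
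\]
Since $\sum_kj_k^2\ell_k\le12\ell_K$, it follows that $\sum_kN_kD_k\le240A^2\omega H\bar\ell/c^2$.

For adapted $X_t\in[0,1]$, we have $\E_{t-1}e^{X_t}\le e^{2\E_{t-1}X_t}$ and $\E_{t-1}e^{-X_t}\le e^{-\E_{t-1}X_t/2}$. By Markov's inequality, each of the bounds
\begin{equation}\label{eq:chernoff}
\sum_{t\le T}X_t\le2\sum_{t\le T}\E_{t-1}X_t+L+1,\qquad
\sum_{t\le T}\E_{t-1}X_t\le2\sum_{t\le T}X_t+2(L+1)
\end{equation}
fails with probability at most $\delta/e^2$. Apply the first to $d_t\ind_{\{t\text{ regular}\}}$ and the second to $D_{k(t)}\ind_{\{t\text{ informative}\}}$. As $1\le L\le H\bar\ell/c^2$, we obtain
\begin{equation}\label{eq:cost}
\sum_{t\le T}d_t\ind_{\{t\text{ regular}\}}
\le\frac{16}{\kappa}\Bigl(\sum_kN_kD_k+L+1\Bigr)+L+1
\le B:=\frac{C_2A^2\omega H\bar\ell}{c^2},
\end{equation}
with $C_2=4000/\kappa$. Put $\bar Q:=4B/\mu$. By \eqref{eq:cost} and Lemma~\ref{lem:geom}, $Q_t\le\bar Q$ whenever rounds $1,\dots,t$ are all regular.

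\step{Step 3. Low cost gives accurate inference.}
Let $\tau_0:=0$ and $\tau_k:=N_{k-1}$. Let $U_k$ be the deterministic matrix of Lemma~\ref{lem:local} for $(\ell_k,\bar Q,\tau_k)$. Using $\omega\le h$ and $T\le\ell_K^2r^2/c^2$, we have
\[
\frac{4\bar Q}{n\ell_k}\le\frac{8C_2}{\mu}A^2h^22^{j_k},\qquad
\frac{T}{\ell_k+\tau_k}\le4^{j_k}nh.
\]
The second bound uses $\tau_k\ge\ell_{k-1}^2r^2/c^2$ when $k\ge1$, and $\lambda r^2\le H$ when $k=0$. Consequently, whenever
\begin{equation}\label{eq:cond}
\tau_k\le t\le T,\qquad\lambda_{\min,t}\ge\ell_k,\qquad Q_t\le\bar Q,
\end{equation}
the lemma gives, for some $C_3=C_3(\mu,\kappa)$,
\begin{equation}\label{eq:logdet}
U_k\preceq V_t,\qquad\Delta_t(U_k)\le C_3\,nj_k\log(A)\log(eh).
\end{equation}

Apply Property~\ref{prop:inf} to each $U_k$ with $x=L+1+j_k$. The failure probabilities sum to less than $\delta/6$. From now on we work on the intersection of these events and those of Step 2, which has probability at least $1-\delta/2$.

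Since $\log h\le H/(nM^2)+2\log(e+M/c)$, we have $nM^2\log(eh)\le4H$. Thus, for $A$ large enough, \eqref{eq:cond} implies
\begin{equation}\label{eq:accurate}
\ell_k\|\hth_{t+1}-\ths\|^2\le\|\hth_{t+1}-\ths\|_{V_t}^2\le C_1(4C_3\log A+3)Hj_k\le H_k.
\end{equation}

\step{Step 4. Accurate inference gives information growth.}
Suppose that epoch $k$ is completed, that it consists of rounds $s+1,\dots,s'$ with $s'\le T$, and that all rounds up to $s'$ are regular. We claim that $\lambda_{\min,s'}\ge2\ell_k$.

Assume otherwise. Then $\ell_k\le\lambda_{\min,t-1}<2\ell_k$ throughout the epoch. In each informative round, \eqref{eq:info1} gives
\begin{equation}\label{eq:norm}
\|\tth_t\|^2\le3\Bigl(r^2+\frac{H_k}{\ell_k}+\frac{4nc^2}{\kappa\ell_k}\Bigr)\le\frac{15c^2}{\kappa\ell_kg_k}.
\end{equation}

In case (a), \eqref{eq:info2}, \eqref{eq:norm} and Lemma~\ref{lem:barrier}(ii) yield $a_t^\top P_ta_t\ge\kappa^3g_k/90$. By part (iii) and $\ell_k\ge\kappa$, each informative round raises $\Lambda_{\ell_k}$ by at least $\kappa^4g_k/180$, and no round lowers it. Part (i) then gives the contradiction
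\[
\lambda_{\min,s'}\ge\Lambda_{\ell_k}(V_{s'})\ge-\ell_k+\kappa^4N_kg_k/180\ge2\ell_k.
\]

In case (b), \eqref{eq:norm} yields $\|a_t\|_{V_{t-1}^{-1}}^2\ge\kappa^2ng_k/(60\ell_k)$, and the right side is at most one. Since $\log(1+x)\ge x/2$ on $[0,1]$,
\[
\log\frac{\det V_{s'}}{\det V_s}
=\sum_{t=s+1}^{s'}\log\bigl(1+\|a_t\|_{V_{t-1}^{-1}}^2\bigr)
\ge\frac{\kappa^2A}{120}\,nj_k\log(eh).
\]
But \eqref{eq:cond} holds at both $s$ and $s'$. As $U_k\preceq V_s$ and $V_{s'}-V_s\preceq W_{s'}$, the left side is at most $\Delta_{s'}(U_k)$. This contradicts \eqref{eq:logdet} once $\kappa^2A>120C_3\log A$.

\step{Step 5. Closing the induction.}
Suppose that rounds $1,\dots,t-1$ are regular, where $1\le t\le T$, and let $k=k(t)$. Then $t-1\ge\tau_k$, and $Q_{t-1}\le\bar Q$ by Step 2. Also $\lambda_{\min,t-1}\ge\ell_k$. This is trivial for $k=0$, and otherwise follows from Step 4 applied to epoch $k-1$. So \eqref{eq:cond} holds at time $t-1$, and \eqref{eq:accurate} shows that round $t$ is regular.

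All rounds are therefore regular. Lemma~\ref{lem:geom} and \eqref{eq:cost} give $\Reg_{\ths}(T)\le2rB/\sqrt\mu$. Substituting $\bar\ell$ proves the theorem, since $A$ depends only on $\mu$, $\kappa$ and $C_1$.
\end{proof}

The proof also yields a counterpart of the inference guarantee in \cite[Theorem 3.2]{gbb}.

\begin{corollary}\label{cor:inference}
In case (a) of Theorem~\ref{thm:main}, there is a constant $C'$, with the same dependencies as $C$, such that the following holds. If $r>0$ and $\sqrt T\ge C'(H/(cr)+crL/H)$, then with probability at least $1-\delta$,
\[
\lambda_{\min,T-1}\ge\frac{c\sqrt T}{C'r},\qquad\|\hth_T-\ths\|^2\le\frac{C'Hr}{c\sqrt T}.
\]
\end{corollary}
\begin{proof}
For $C'\ge2$, the hypothesis gives $\bar\ell=c\sqrt T/r>\lambda$, $H\le\bar\ell r^2$ and $T\ge4C'^2L$. One more use of \eqref{eq:chernoff} shows, for large $C'$, that at least $\kappa T/16$ rounds are informative. They lie in epochs $k\le k(T)$, and now $N_k\le24A^2Tj_k^22^{-j_k}$. Hence $j_{k(T)}$ is bounded by a constant. Both claims follow because round $T$ is regular.
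\end{proof}

\section{Analysis of Trimmed Least Squares}\label{sec:estimate}
We now turn to Property~\ref{prop:inf}. Consider first the ridge estimate $\hth_{t+1}=V_t^{-1}\sum_{s\le t}a_sY_s$ under conditionally $M$-sub-Gaussian noise $\varepsilon_s$. Put $S_t=\sum_{s\le t}\varepsilon_sa_s$. By \cite[Theorem 1]{aps}, with probability at least $1-e^{-x}$,
\[
\|S_t\|_{(U+W_t)^{-1}}^2\le M^2(\Delta_t(U)+2x)\quad\text{for all }t.
\]
We have $\hth_{t+1}-\ths=V_t^{-1}(S_t-\lambda\ths)$, and $U\preceq V_t$ implies $U+W_t\preceq2V_t$. So Property~\ref{prop:inf} holds with $C_1=8$. With only two moments, however, this estimate can be ruinous.

\begin{proposition}\label{prop:ridge}
Let $\Acal$ be the sphere, $\lambda=1$, $r=1/100$, and let $T\ge400$ be a multiple of $4$. Consider a policy centered at the ridge estimate. Suppose that $\|\tth_t-\hth_t\|_{V_{t-1}}\le r\sqrt T$ for all $t\le T$ on an event of probability at least $1/2$ determined by its internal randomness. Then there is i.i.d.\ noise with mean zero and variance one under which $\Prob\{\Reg_{\ths}(T)\ge T/1400\}\ge4/T$.
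\end{proposition}
\begin{proof}
Let the noise take each of the values $\pm8rT$ with probability $p/2$, where $p=(8rT)^{-2}$, and let it vanish otherwise. Then $Tp\le1/2$. Fix the internal randomness in the stated event. Call $s\le T/2$ \emph{close} if, along the noiseless trajectory, the angle between $a_s$ and $u$ is at most $\pi/4$. Any larger angle costs at least $r(1-2^{-1/2})\ge2r/7$.

If fewer than $T/4$ rounds are close, the noiseless trajectory has regret at least $rT/14$, and it occurs with probability at least $1/2$. Otherwise, with probability at least $Tp/16\ge9/T$, the only nonzero noise value is $-8rT$ and it occurs in a close round $s$. For $t>s$, put $z=\sqrt T\|a_s\|_{V_{t-1}^{-1}}\ge1$. Then $a_s^\top\tth_t\le r(2+z-8z^2)<0$. Thus every later action makes an angle larger than $\pi/4$ with $u$, and the regret is again at least $rT/14$.
\end{proof}

For fixed $n$ and large $T$, the hypothesis covers Gaussian TS and both UCB rules below at every scale $c\le T^{1/3}$.

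We therefore replace ridge regression by the \emph{trimmed estimate}
\begin{equation}\label{eq:trim}
\hth_{t+1}:=V_t^{-1}\sum_{s=1}^tw_sY_sa_s.
\end{equation}
The weights are recomputed in each round from the semidefinite program
\begin{equation}\label{eq:sdp}
\min_{w\in[0,1]^t}\ \sum_{s=1}^t(1-w_s)
\quad\text{subject to}\quad
\sum_{s=1}^tw_sY_s^2a_sa_s^\top\preceq12M^2V_t.
\end{equation}
Any measurably chosen feasible point with value within $1$ of the optimum will do, so the estimate is computable in polynomial time. It uses neither $T$ nor $\delta$.

For means of independent samples, spectral reweighting is known to give sub-Gaussian error \cite{dkp,hlz}. Our proof borrows Gaussian smoothing of an influence function from \cite{cg}, and Gaussian rounding of the dual from \cite{dl}. The new point is that these tools work under the random normalization $V_t$ of an adaptive design, at the price of exactly the log-determinant.

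\begin{theorem}\label{thm:trim}
Suppose that $\E[Y_t\mid\Fcal_{t-1}^+]=\theta^{\star\top}a_t$ and $\E[Y_t^2\mid\Fcal_{t-1}^+]\le M^2$, where the actions $a_t$ are arbitrary $\Fcal_{t-1}^+$-measurable vectors. For every deterministic $U\succ0$ and $x\ge1$, with probability at least $1-2e^{-x}$, the estimate \eqref{eq:trim} satisfies
\[
\|\hth_{t+1}-\ths\|_{V_t}\le102M\sqrt{\Delta_t(U)+x}+\sqrt\lambda\,r
\quad\text{for all $t$ such that }U\preceq V_t.
\]
In particular, it has Property~\ref{prop:inf} with a universal $C_1$.
\end{theorem}
\begin{proof}
By rescaling, take $M=1$. Let $z_s:=Y_sa_s$ and $\phi(p):=\min\{p^2,1\}$, and let $\psi(p)$ be the projection of $p$ onto $[-1,1]$.

\step{Step 1. Smoothed bounds.}
We have $e^{\phi(p)/2}\le1+p^2$ and $e^{\psi(p)}\le1+p+p^2$. Hence, for each $y\in\Rset^n$,
\[
\exp\Bigl(\tfrac12\sum_{s\le t}\phi(y^\top z_s)-\|y\|_{W_t}^2\Bigr)
\quad\text{and}\quad
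\exp\Bigl(\sum_{s\le t}\psi(y^\top z_s)-y^\top W_t\ths-\|y\|_{W_t}^2\Bigr)
\]
are supermartingales starting at one. So are their averages over $y\sim\mathcal N(0,U^{-1})$. By Ville's inequality, with probability at least $1-2e^{-x}$, neither average ever exceeds $e^x$. The rest of the proof is deterministic on this event.

Fix $t$ with $U\preceq V_t$, and put $\Gamma(y):=\|y\|_{V_t}^2+\Delta_t(U)+x$. Let $\zeta\sim\mathcal N(0,(U+W_t)^{-1})$. The relative entropy of the law of $y+\zeta$ with respect to $\mathcal N(0,U^{-1})$ is at most $(\|y\|_U^2+\Delta_t(U))/2$. Also, since $p/(1+p)\le\log(1+p)$ for $p\ge0$,
\[
\E_\zeta\|y+\zeta\|_{W_t}^2=\|y\|_{W_t}^2+\tr\bigl(W_t(U+W_t)^{-1}\bigr)\le\|y\|_{V_t}^2+\Delta_t(U).
\]
The Donsker--Varadhan inequality therefore gives, for every $y$,
\begin{equation}\label{eq:smooth}
\sum_s\E_\zeta\phi\bigl((y+\zeta)^\top z_s\bigr)\le3\Gamma(y),\qquad
\sum_s\E_\zeta\psi\bigl((y+\zeta)^\top z_s\bigr)\le y^\top W_t\ths+\tfrac32\Gamma(y).
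\end{equation}

\step{Step 2. Removing the smoothing.}
By symmetry, $|(y+\zeta)^\top z_s|\ge|y^\top z_s|$ with probability at least $1/2$. Thus
\begin{equation}\label{eq:phi}
\sum_s\phi(y^\top z_s)\le6\Gamma(y).
\end{equation}
The quantity $|\psi(p+p')-\psi(p)-\psi(p')|$ is at most one, and it vanishes when $|p|,|p'|\le1/2$. It is therefore at most $4\phi(p)+4\phi(p')$. Take $p=y^\top z_s$ and $p'=\zeta^\top z_s$, and note that $\E_\zeta\psi(p')=0$. Then \eqref{eq:smooth} and \eqref{eq:phi} give
\begin{equation}\label{eq:psi}
\sum_s\psi(y^\top z_s)\le y^\top W_t\ths+\tfrac32\Gamma(y)+24\Gamma(y)+12\Gamma(0)
\le y^\top W_t\ths+38\Gamma(y).
\end{equation}

\step{Step 3. Little weight is removed.}
By the minimax theorem, the optimal value of \eqref{eq:sdp} equals
\[
\sup_{\Sigma\succeq0}\Bigl\{\sum_s\min\{1,z_s^\top\Sigma z_s\}-12\tr(\Sigma V_t)\Bigr\}.
\]
A standard normal $Z$ has $\E\phi(Z)=1-\sqrt{2/(\pi e)}>1/2$. As $\phi(pZ)\ge\phi(p)\phi(Z)$, averaging \eqref{eq:phi} over $y\sim\mathcal N(0,\Sigma)$ yields
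\[
\tfrac12\sum_s\min\{1,z_s^\top\Sigma z_s\}\le6\tr(\Sigma V_t)+6\Gamma(0).
\]
So the optimal value is at most $12\Gamma(0)$, and the chosen weights satisfy $\sum_s(1-w_s)\le13\Gamma(0)$.

\step{Step 4. The estimation error.}
Let $p_s=y^\top z_s$. Since $|p-\psi(p)|\le p^2/4$ and $|\psi|\le1$, feasibility of $w$ gives
\[
\sum_sw_sp_s-\sum_s\psi(p_s)\le\tfrac14\sum_sw_sp_s^2+\sum_s(1-w_s)
\le3\|y\|_{V_t}^2+13\Gamma(0)\le13\Gamma(y).
\]
By \eqref{eq:psi}, the vector $S:=\sum_sw_sz_s-W_t\ths$ thus satisfies $y^\top S\le51\Gamma(y)$ for all $y$. Choosing $y=V_t^{-1}S/102$ gives $\|S\|_{V_t^{-1}}\le102\sqrt{\Gamma(0)}$. The claim follows from $\hth_{t+1}-\ths=V_t^{-1}(S-\lambda\ths)$.
\end{proof}

Theorem~\ref{thm:trim} does not use curvature. With $U=\lambda I$, it recovers the confidence ellipsoid of \cite{aps}, up to a constant, for any action set.

\section{Analysis of Linear Thompson Sampling}\label{sec:ts}
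Linear TS \cite{al} with scale $c$ takes
\[
\tth_t=\hth_t+cV_{t-1}^{-1/2}\eta_t,
\]
where $\eta_t$ is a copy of a random vector $\eta$, independent of $\Fcal_{t-1}$.

\begin{assumption}[TS perturbations]\label{ass:ts}
There are $\kappa_\eta,K_\eta>0$ such that $\kappa_\eta\le\E(v^\top\eta)^2\le1$ and $\E(v^\top\eta)^4\le K_\eta$ for all unit vectors $v$. Either $\eta$ is rotation invariant, or $\Acal$ is the sphere and $\eta$ has the law of $-\eta$.
\end{assumption}
This includes all perturbations allowed in \cite{gbb}. A standard Gaussian vector satisfies it with $\kappa_\eta=1$ and $K_\eta=3$. Here and in the next section we use the following consequence of Lemma~\ref{lem:geom}:
\begin{equation}\label{eq:grad}
\|\tth_t\|\,|y^\top a_t|\ge|y^\top\nabla G(\tth_t)|\qquad\text{for all }y.
\end{equation}

\begin{theorem}\label{thm:ts}
Under Assumptions~\ref{ass:env} and~\ref{ass:ts}, TS centered at any estimate satisfies Properties~\ref{prop:conc} and~\ref{prop:self}(a), with $\kappa=\min\{\mu^2\kappa_\eta/2,\ \kappa_\eta^2/(8K_\eta)\}$.
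\end{theorem}
\begin{proof}
Property~\ref{prop:conc} follows from $\E\|\eta\|^2\le n$. For self-correction we compare two coupled perturbations, as in \cite{ajp,gbb}. Fix $i$, and let $F(\eta):=v_i^\top\nabla G(\hth_t+cV_{t-1}^{-1/2}\eta)$.

If $\eta$ is rotation invariant, put $\eta'=\eta-2(v_i^\top\eta)v_i$. The two resulting parameters differ by $2c\lambda_i^{-1/2}(v_i^\top\eta)v_i$, so strong convexity gives
\[
|F(\eta)-F(\eta')|\ge2\mu c\lambda_i^{-1/2}|v_i^\top\eta|.
\]
On the sphere, $\nabla G$ is the identity and the same bound holds with $\eta'=-\eta$. In both cases $\eta'$ has the law of $\eta$. By the Paley--Zygmund inequality,
\[
2\,\Prob_{t-1}\Bigl\{F(\eta)^2\ge\frac{\mu^2c^2\kappa_\eta}{2\lambda_i}\Bigr\}
\ge\Prob_{t-1}\Bigl\{(v_i^\top\eta)^2\ge\frac{\kappa_\eta}{2}\Bigr\}\ge\frac{\kappa_\eta^2}{4K_\eta}.
\]
Now apply \eqref{eq:grad}.
\end{proof}

\section{Analysis of UCB}\label{sec:ucb}
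A UCB rule lets $\tth_t$ maximize $J$, or equivalently $G$, over a set around $\hth_t$. We treat the box of \cite{gbb} and the ellipsoid of \cite{aps}:
\[
\mathcal B_t:=\bigl\{\theta:|v_i^\top(\theta-\hth_t)|\le c/\sqrt{\lambda_i}\text{ for all }i\bigr\},\qquad
\mathcal E_t:=\bigl\{\theta:\|\theta-\hth_t\|_{V_{t-1}}\le c\sqrt n\bigr\}.
\]
Neither set is required to contain $\ths$.

\begin{theorem}\label{thm:ucb}
Under Assumption~\ref{ass:env}, both rules, centered at any estimate, satisfy Property~\ref{prop:conc}. Box UCB satisfies Property~\ref{prop:self}(a) with $\kappa=\mu^2$. Ellipsoidal UCB satisfies Property~\ref{prop:self}(b) with $\kappa=\mu^2/4$.
\end{theorem}
\begin{proof}
Property~\ref{prop:conc} holds because $\mathcal B_t\subseteq\mathcal E_t$. For every $\theta$ in the set used, maximality and strong convexity give
\begin{equation}\label{eq:max}
\nabla G(\tth_t)^\top(\tth_t-\theta)\ge\tfrac\mu2\|\tth_t-\theta\|^2.
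\end{equation}
For the box, strict convexity makes $\tth_t$ a vertex. Let $\theta$ be the adjacent vertex along $v_i$. Then \eqref{eq:max} gives $|v_i^\top\nabla G(\tth_t)|\ge\mu c/\sqrt{\lambda_i}$.

For the ellipsoid, we follow \cite{bajc} and average \eqref{eq:max} over the two points $\theta=\hth_t\pm c\sqrt{n/\lambda_{\min,t-1}}\,v$, where $v$ is a unit eigenvector for $\lambda_{\min,t-1}$. This gives
\[
c\sqrt n\,\|\nabla G(\tth_t)\|_{V_{t-1}^{-1}}\ge\nabla G(\tth_t)^\top(\tth_t-\hth_t)\ge\frac{\mu nc^2}{2\lambda_{\min,t-1}}.
\]
In both cases \eqref{eq:grad} completes the proof.
\end{proof}

Theorem~\ref{thm:main} therefore applies to all three rules with the trimmed estimate under two moments. Under sub-Gaussian noise, it also applies with the ridge estimate. This covers the algorithms of \cite{gbb} with no initialization condition. For their box UCB with radius of order $\sqrt{\log T}$ and $\delta=1/T$, the bound becomes $\Ocal(\sqrt{T\log T})$ in fixed dimension.

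\section{Can Any Policy Have Lighter Tails?}\label{sec:lower}
In this section, $\Acal$ is the unit sphere. Let $\mathcal C_M$ be the class of environments with $\|\ths\|\le M$ and $\E[Y_t^2\mid\Fcal_{t-1}^+]\le M^2$. For an arbitrary policy $\pi$ and a horizon $T$, define the worst-case quantile
\[
q_\pi(\delta):=\min\bigl\{x\ge0:\Prob\{\Reg_{\ths}(T)>x\}\le\delta\text{ in every environment of }\mathcal C_M\bigr\}.
\]
The first bound below is a version in probability of the known expected-regret bound, and it uses the same hypercube construction; see \cite[Theorem 24.2]{ls} and \cite{zhc}. The second is a tradeoff of the kind studied in \cite{szz}, with the sharp dependence on dimension.

\begin{theorem}\label{thm:lower}
Let $m=n-1$. For every policy $\pi$ and every $\delta\in(0,1/4]$,
\begin{align}
q_\pi(1/4)&\ge M\min\{T/40,\ m\sqrt T/240\},\label{eq:low1}\\
q_\pi(\delta)&\ge\frac1{56}\min\Bigl\{MT,\ \frac{M^2mT\log(1/(2\delta))}{q_\pi(1/4)}\Bigr\}.\label{eq:low2}
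\end{align}
Both bounds remain true if $\mathcal C_M$ is restricted to i.i.d.\ Gaussian noise.
\end{theorem}
\begin{proof}
We use noise $\mathcal N(0,\sigma^2)$ with $\sigma=M/2$, and parameters of norm at most $M/2$. On the sphere, $\Reg_\theta(T)=\frac12\|\theta\|\sum_t\|a_t-a^\star(\theta)\|^2$. We identify $\xi\in\{\pm1\}^m$ with a vector supported on the first $m$ coordinates.

\step{Step 1. Proving \eqref{eq:low1}.}
Let $r=M/2$. It suffices to show that every $x$ with $q_\pi(1/4)<x\le MT/40$ is at least $Mm\sqrt T/240$. Put $\alpha^2=20x/(rT)\le1$ and $\theta_\xi=r(\sqrt{1-\alpha^2}\,e_n+\alpha\xi/\sqrt m)$. For each $i\le m$, the two events
\[
F_{i,\pm1}:=\Bigl\{\sum_t\bigl(a_{t,i}\mp\alpha/\sqrt m\bigr)^2<T\alpha^2/m\Bigr\}
\]
are disjoint. If $\Reg_{\theta_\xi}(T)\le x$, then $F_{i,\xi_i}$ fails for at most $m/10$ indices. So the average of $\Prob_{\theta_\xi}(F_{i,\xi_i})$ over $\xi$ and $i$ is at least $27/40$. Hence there are two parameters that differ only in one coordinate $i$, and under which the probabilities of $F_{i,1}$ differ by more than $1/3$.

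Stop the experiment just before the first reward whose action makes $\sum_{s\le t}a_{s,i}^2$ exceed $4T\alpha^2/m$. On $F_{i,1}$ this never happens, so that event is determined by the stopped experiment. Pinsker's inequality and the chain rule for relative entropy give
\[
\frac29\le\frac{(2r\alpha/\sqrt m)^2}{2\sigma^2}\cdot\frac{4T\alpha^2}{m}=\frac{3200x^2}{\sigma^2m^2T}.
\]
Thus $x\ge\sigma m\sqrt T/120$, as required.

\step{Step 2. Proving \eqref{eq:low2}.}
Now let $r=M/4$, $x=q_\pi(1/4)>0$, and
\[
\alpha^2=\min\Bigl\{1,\frac{\sigma^2m\log(1/(2\delta))}{rx}\Bigr\},\qquad
\theta_0=re_n,\qquad\theta_\xi=\theta_0+\frac{r\alpha\xi}{\sqrt m}.
\]
The event $E=\{\Reg_{\theta_0}(T)\le x\}$ has probability at least $3/4$ under $\theta_0$. On $E$, we have $\sum_t\sum_{i\le m}a_{t,i}^2\le2x/r$.

Average the log-likelihood ratio of $\theta_\xi$ against $\theta_0$ over uniform $\xi$. Its linear term vanishes, so Jensen's inequality gives, on $E$,
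\[
2^{-m}\sum_\xi\frac{d\Prob_{\theta_\xi}}{d\Prob_{\theta_0}}
\ge\exp\Bigl(-\frac{r^2\alpha^2}{2\sigma^2m}\cdot\frac{2x}{r}\Bigr)\ge2\delta.
\]
Hence $\Prob_{\theta_\xi}(E)>\delta$ for some $\xi$, and some trajectory in $E$ has $\Reg_{\theta_\xi}(T)\le q_\pi(\delta)$. Add the two regrets of this trajectory and use $x\le q_\pi(\delta)$:
\[
2q_\pi(\delta)\ge T\bigl(\|\theta_0\|+\|\theta_\xi\|-\|\theta_0+\theta_\xi\|\bigr)
=Tr\bigl(1+\sqrt{1+\alpha^2}-\sqrt{4+\alpha^2}\bigr)\ge\frac{Tr\alpha^2}{7}.
\]
Substituting $\alpha^2$ gives \eqref{eq:low2}.
\end{proof}

We can now state the complete result for the sphere.

\begin{theorem}\label{thm:frontier}
Let $\pi_c$ be Gaussian TS or box UCB with scale $c\ge M$, with $\lambda=1$ and the trimmed estimate. The following hold for all $n\ge2$, $T\ge1$ and $\delta\in(0,1/4]$, where $L=\log(e/\delta)$.
\begin{enumerate}[label=(\roman*)]
\item $q_{\pi_c}(\delta)\lesssim\min\{MT,\ (nc+M^2L/c)\sqrt T\}$.
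\item $\inf_\pi q_\pi(\delta)\asymp M\min\{T,\sqrt{nT(n+L)}\}$. This rate is attained by $\pi_c$ with $c=M\sqrt{1+L/n}$, and by ellipsoidal UCB with the same parameters and estimate.
\item For every policy $\pi$ there is a scale $c\ge M$, independent of $\delta$, such that $q_{\pi_c}(\delta)\lesssim q_\pi(\delta)$ for all $\delta\in(0,1/4]$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) The regret never exceeds $2MT$. By Theorems~\ref{thm:trim}, \ref{thm:ts} and~\ref{thm:ucb}, Theorem~\ref{thm:main} applies with a universal constant and $H\le4nc^2+M^2L$. Note that $(nc+M^2L/c)\sqrt T\ge2M\sqrt{nLT}$. This quantity absorbs the term $rL$ if $L\le T$, and it exceeds $2MT$ otherwise.

(ii) The upper bound follows from (i). At the stated scale $h\le5$, so $\omega\le3$ and the same argument covers the ellipsoid. The lower bound follows from Theorem~\ref{thm:lower}, using $q_\pi(1/4)\le q_\pi(\delta)$, $m\ge n/2$ and $\log(1/(2\delta))\ge L/4$.

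(iii) Let $x=q_\pi(1/4)$ and $c=\max\{M,x/(n\sqrt T)\}$. If $q_\pi(\delta)\ge MT/56$, the claim is trivial. Otherwise, \eqref{eq:low1} gives $nc\sqrt T\lesssim x\le q_\pi(\delta)$, and \eqref{eq:low2} gives $M^2L\sqrt T/c\le M^2nLT/x\lesssim q_\pi(\delta)$. Now apply (i).
\end{proof}

These bounds explain the rate in \cite{gbb}. Integrating (i) at $c=M$ gives expected regret $\Ocal(Mn\sqrt T)$. By Markov's inequality and \eqref{eq:low2}, every policy with worst-case expected regret of this order has $q_\pi(1/T)\gtrsim M\sqrt T\log T$. So the factor $\log T$ cannot be improved at a constant exploration scale, while a larger scale reduces it to $\sqrt{\log T}$. In particular, no single policy is minimax optimal up to constants at every confidence level. This limits any positive answer to the question of \cite[Section 5]{gopalan} about guarantees that are not tuned to $\delta$.

\section{Conclusions}
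On the sphere, self-correcting exploration attains every achievable worst-case regret tail up to a universal constant, and it needs only a second moment of the rewards. The argument separates the estimate from the exploration rule, so the same theorem serves TS and both UCB rules, on all action sets that satisfy Assumption~\ref{ass:env}.

Some limitations remain. We have not optimized the constants or the dependence on $\mu$, and our lower bounds concern the sphere only. The trimmed estimate needs a known bound on the uncentered second moment, and it solves a semidefinite program in each round. A recursive estimate with the guarantee of Theorem~\ref{thm:trim} would be more practical. Finally, we do not know whether the factor $\omega$ is necessary for ellipsoidal UCB when its radius is not tuned to the confidence level.

\end{document}
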